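\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Sparse and Localized Orthonormal Eigenvectors\\ of the Discrete Fourier Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eop}{\hfill\ensuremath{\Box}\medskip}
\newcommand{\proof}{\noindent\textsc{Proof: }}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wid}{\operatorname{width}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\maketitle

\begin{abstract}
We construct orthonormal eigenbases of the $N$-dimensional discrete
Fourier transform that are sparse, either exactly or up to
exponentially small tails. When $N\equiv2\bmod4$, the supports are
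within a factor of eight of optimal. For every $N$ there is a basis
with supports of size $O(\sqrt{NQ})$, where $Q$ is the product of the
three largest primes that divide $N$ to an odd power. For every $N$,
primes included, there is also a basis in which each vector is within
$\epsilon$ of a vector with $O(\sqrt N\log(1/\epsilon))$ non-zero
coordinates, for all $0<\epsilon\le1/2$ at once. The order $\sqrt N$ is
optimal. This last construction also works on the real line.
\end{abstract}

\section{Introduction} \label{sec:intro}

Let $\omega=e^{-2\pi i/N}$. The discrete Fourier transform (DFT) on
$\CC^N$ is the unitary matrix
\[(D)_{j,k}=\omega^{jk}/\sqrt N,\]
with indices read modulo $N$. Its square is the reflection
$j\mapsto-j$, so its eigenvalues lie in $\{\pm1,\pm i\}$. Each
eigenspace has dimension close to $N/4$~\cite{mcclellan}, which leaves
a great deal of freedom in choosing an eigenbasis.

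That freedom has been used in many ways. Orthogonal eigenbases have
been obtained from commuting matrices~\cite{dickinson,grunbaum} and from
the Weil representation~\cite{gurevich}, and Kuznetsov and
Kwa\'snicki~\cite{kuznetsov} found one that imitates the Hermite
functions. Bradley~\cite{bradley} asked instead for eigenvectors with
few non-zero coordinates. Write $N=\eta_1\eta_2$, with integers
$\eta_1\le\eta_2$ as close together as possible. Using the uncertainty
principles of Donoho and Stark~\cite{donoho} and
Meshulam~\cite{meshulam}, he showed that every eigenvector $u$ satisfies
\begin{equation}\label{eq:lower}
|\supp u|\ge(\eta_1+\eta_2)/2\ge\sqrt N,
\end{equation}
and he found an eigenbasis that meets the first bound within a factor
of four.

This leaves two difficulties. The first is orthogonality, which Bradley
obtained for perfect squares and for $N=2,3,8$. The closest other result
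that we know is due to Erseghe and Cariolaro~\cite{erseghe}. If $N=rm^2$
with $r$ squarefree, their decomposition gives an orthonormal eigenbasis
with supports of size at most $4\sqrt{Nr}$. This says nothing for
squarefree $N$. The second difficulty is that exact sparsity needs
divisors. When $N$ is prime, Equation~\ref{eq:lower} forces more than
half of the coordinates to be non-zero (see also~\cite{fendler}).

We address both. When $N\equiv2\bmod4$, orthogonality costs only a
constant factor: there is an orthonormal eigenbasis with supports of
size at most $4(\eta_1+\eta_2)$ (Theorem~\ref{thm:two}). For general
$N$, all but three of the prime factors of $r$ can be removed from the
bound of Erseghe and Cariolaro, at the price of an absolute constant
(Theorem~\ref{thm:three}). In particular, for each $\epsilon>0$, a
positive proportion of all $N$ admit an orthonormal eigenbasis of
sparsity $O(N^{1/2+\epsilon})$.

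If we allow exponentially small tails, the factorization of $N$ stops
mattering altogether. For \emph{every} $N$ we construct a real
orthonormal eigenbasis in which each vector $u$ satisfies
\begin{equation}\label{eq:main}
|u(x)|\le CN^{-1/4}\exp\left(-c\,\frac{\dist(x,\{\pm a,\pm b\})}{\sqrt N}\right)
\end{equation}
(Theorem~\ref{thm:local}). Here $a$ and $b$ depend on $u$, distances are
taken modulo $N$, and $C,c>0$ are absolute constants. Both the
orthogonality and the eigenvalue equations hold exactly. Here are three
sample cases, in each of which the bound $4\sqrt{Nr}$ is trivial:
\begin{center}
\begin{tabular}{|l|ll|}
\hline
$N$ & our sparsity & lower bound\\
\hline
$2pq$, with odd primes $p<q<2p$ & $O(\sqrt N)$ & $\sqrt N$\\
product of the first $k$ odd primes & $O(\sqrt N\log^{3/2}N)$ & $\sqrt N$\\
prime, up to a fixed error $\epsilon<1/2$ & $O(\sqrt N)$ & $(1-2\epsilon)\sqrt N$\\
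\hline
\end{tabular}
\end{center}
After precomputation, one can change to the localized basis in
$O(N\log N)$ operations at any fixed accuracy. The same construction
gives an orthonormal basis of $L^2(\RR)$ made of uniformly localized
Fourier eigenfunctions (Theorem~\ref{thm:line}).

We prove no lower bound on exact supports beyond
Equation~\ref{eq:lower}, so we do not claim that
Theorem~\ref{thm:three} is sharp in general.

\section{Split Subspaces} \label{sec:split}

By a \emph{Fourier matrix} of order $n$ we mean $(\zeta^{jk}/\sqrt n)$,
where $\zeta$ is any primitive $n$-th root of unity. In this section and
the next, $D$ stands for any such matrix. If $n=ab$ with $a$ and $b$
coprime, then $\zeta$ is the product of a primitive $a$-th root and a
primitive $b$-th root. The Chinese remainder theorem therefore
identifies $\CC^n$ with $\CC^a\otimes\CC^b$, and $D$ with a tensor
product of Fourier matrices. We write $D$ for the factors as well.

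Define
\[\wid(v)=\max(|\supp v|,|\supp Dv|).\]
The width is unchanged by $D$. It is subadditive under sums and
submultiplicative under tensor products.

We recall the modulated delta trains of~\cite{bradley}. If $n=dd'$,
these are the $n$ vectors whose $j$-th coordinate is
$\zeta^{-bj}/\sqrt{d'}$ for $j\equiv a\bmod d$ and zero otherwise, where
$0\le a<d$ and $0\le b<d'$. They form an orthonormal basis, which $D^2$
permutes up to scalars. Each train has $d'$ non-zero coordinates, and
its transform has $d$. So we can take all trains to have width $\eta(n)$,
the smallest divisor of $n$ not below $\sqrt n$.

Call an orthonormal set $S$ a \emph{half-basis} if $D^2$ permutes $S$ up
to scalars and
\[\ip{f}{Df'}=0\quad\mbox{for all }f,f'\in S.\]
The subspace $V=\spn S\oplus D\spn S$ is then invariant under $D$. If
every member of $S$ has width at most $s$, we say that $V$ is
\emph{split, of width $s$}. The zero subspace counts as split. An
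orthogonal sum of split subspaces of width $s$ is again one.

\begin{lemma}\label{lem:split}
Let $V\subseteq\CC^a$ be split, of width $s$, and let $b$ be coprime to $a$.
\begin{enumerate}
\item[(a)] $V$ has an orthonormal eigenbasis with supports of size at most $4s$.
\item[(b)] $V\otimes\CC^b$ is split, of width $s\eta(b)$.
\item[(c)] If $z\in\CC^b$ is a unit eigenvector, then $z\otimes V$ is
split, of width $s\wid(z)$.
\end{enumerate}
\end{lemma}

\proof The space $V$ is the orthogonal sum of the distinct spaces
$\spn(f,Df,D^2f,D^3f)$, for $f$ in its half-basis $S$. If $D^2f$ is a
multiple of $f$, this space has the orthonormal eigenbasis
\begin{equation}\label{eq:pair}
(f+\lambda^{-1}Df)/\sqrt2,
\end{equation}
where $\lambda$ runs over the two solutions of $D^2f=\lambda^2f$.
Otherwise the four vectors $D^tf$ are orthonormal, and we use
\begin{equation}\label{eq:four}
\frac12\sum_{t=0}^3\lambda^{-t}D^tf,\qquad\lambda^4=1.
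\end{equation}
This proves (a). For (b), take the vectors $f\otimes g$, where $f\in S$
and $g$ runs over a basis of trains. They form a half-basis because
\[\ip{f\otimes g}{D(f'\otimes g')}=\ip{f}{Df'}\ip{g}{Dg'}=0.\]
For (c), take the vectors $z\otimes f$.\eop

The point of (b) is that the value of $\ip{g}{Dg'}$ is irrelevant. It is
these inner products that spoil the orthogonality of Bradley's basis.

\begin{lemma}\label{lem:trace}
If $u,u'$ are unit eigenvectors with opposite eigenvalues, then
$\spn(u,u')$ is split, of width $\wid(u)+\wid(u')$.

Let $U\subseteq\CC^n$ be invariant under $D$, and let $\theta$ be the
trace of $D$ on $U$. If $\theta=0$, then $U$ is split, of width $n$. If
$|\theta|=1$, then $U$ is the orthogonal sum of a split subspace of
width $n$ and a line spanned by an eigenvector.
\end{lemma}

\proof If the eigenvalues are $\pm\lambda$ and $f=(u+u')/\sqrt2$, then
$Df=\lambda(u-u')/\sqrt2$ and $D^2f=\lambda^2f$. So $\{f\}$ is a
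half-basis.

Now take an orthonormal eigenbasis of $U$, and pair off vectors with
opposite eigenvalues for as long as possible. If $m_\lambda$ is the
multiplicity of $\lambda$, then $\theta=(m_1-m_{-1})+i(m_i-m_{-i})$.
Hence no vector is left over when $\theta=0$, and one is left over when
$|\theta|=1$. Every vector in $\CC^n$ has width at most $n$.\eop

The trace of a Fourier matrix is a normalized Gauss sum. It is zero for
$n=2$, and it has modulus one when $n$ is an odd prime.

\section{Orthonormal Bases of Sparse Eigenvectors} \label{sec:exact}

One quarter of all dimensions can now be handled at once.

\begin{theorem}\label{thm:two}
If $N\equiv2\bmod4$, the DFT has an orthonormal eigenbasis in which every
vector has at most $4(\eta_1+\eta_2)$ non-zero coordinates. This is at
most eight times the size of the support of any eigenvector.
\end{theorem}

\proof Write $\CC^N=\CC^2\otimes\CC^{N/2}$. By Lemma~\ref{lem:trace},
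$\CC^2$ has a half-basis $\{f\}$. Halving the even one of
$\eta_1,\eta_2$ gives $N/2=dd'$ with $d+d'\le\eta_1+\eta_2$. As $g$ runs
over the corresponding trains, the vectors $f\otimes g$ form a
half-basis of $\CC^N$. The four vectors $D^t(f\otimes g)$ have supports
of size at most $2d',2d,2d',2d$. So the eigenvectors in
Equations~\ref{eq:pair} and~\ref{eq:four} have supports of size at most
$4(d+d')$. The last claim follows from Equation~\ref{eq:lower}.\eop

For an odd prime, Lemma~\ref{lem:trace} leaves one eigenvector over, and
it is dense. If we bring in the prime factors one at a time, the tensor
product of these leftover vectors becomes far too wide. We avoid this by
an exchange at every step. We break up a narrow split plane into its two
eigenvectors, pair the leftover vector with one of them, and carry the
other one forward.

Let $\sigma(n)$ be the least $s$ such that every Fourier matrix of order
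$n$ has an orthonormal eigenbasis with supports of size at most $s$. Let
$Q(n)$ be the product of the three largest primes that divide $n$ to an
odd power, or of all such primes if there are fewer than three.

\begin{lemma}\label{lem:squarefree}
If $r$ is odd and squarefree, then $\eta(r)\le\sqrt{rQ(r)}$ and
$\sigma(r)\le64\sqrt{rQ(r)}$.
\end{lemma}

\proof We may assume that $r=p_1\cdots p_k$, with $k\ge1$ and primes
$p_1<\cdots<p_k$. Put $a_j=p_1\cdots p_j$ and $\mu_j=\sqrt{a_jp_j}$,
and set $a_0=p_0=\mu_0=1$. Let $s_j$ and $t_j$ be the products of the
$p_i$ with $1\le i\le j$ and $i$ even or odd, respectively. Their
product is $a_j$, and the larger is at most $p_j$ times the smaller.
Hence
\[s_j,t_j\le\mu_j.\]
This proves the claim about $\eta(r)$. The same reasoning gives
\begin{equation}\label{eq:balance}
\eta(r/a_j)\le\sqrt{p_k\,r/a_j}\qquad(j<k).
\end{equation}

We will construct unit vectors $e_j,z_j\in\CC^{a_j}$ and subspaces
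$V_j\subseteq\CC^{a_j}$, for $1\le j\le k$, with three properties. Write
$A_j=\spn(e_j,De_j,z_j)$ and $A_0=\CC$.
\begin{enumerate}
\item[(i)] The vectors $e_j,De_j,z_j$ are orthonormal, $D^2e_j=e_j$, and
$z_j$ is an eigenvector.
\item[(ii)] $|\supp e_j|\le3s_j$, $|\supp De_j|\le t_j$, and
$|\supp z_j|\le8\mu_j$.
\item[(iii)] $A_{j-1}\otimes\CC^{p_j}$ is the orthogonal sum of $A_j$
and $V_j$, and $V_j$ is split, of width $16\mu_{j-1}p_j$.
\end{enumerate}

Begin with $j=1$, and write $\delta_x$ for the standard basis vectors.
On the even vectors $\delta_0$ and $(\delta_1+\delta_{-1})/\sqrt2$, the
form $\ip{v}{Dv'}$ has the real symmetric matrix
\[\frac1{\sqrt{p_1}}\begin{pmatrix}1&\sqrt2\\ \sqrt2&\zeta+\zeta^{-1}\end{pmatrix}.\]
Its determinant is negative, so some real unit combination $e_1$ of
these two vectors satisfies $\ip{e_1}{De_1}=0$. The trace of $D$ on
$\spn(e_1,De_1)$ is zero, so its trace on the orthogonal complement has
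modulus one. Lemma~\ref{lem:trace} supplies $V_1$ and $z_1$. Since
$s_1=1$ and $t_1=\mu_1=p_1$, all three properties hold.

Now let $j\ge2$, and abbreviate $e=e_{j-1}$, $z=z_{j-1}$, $p=p_j$. If
$j$ is odd, let $G$ be the orthonormal basis of $\CC^p$ consisting of
$h=\delta_0$ and the vectors $(\delta_x\pm\delta_{-x})/\sqrt2$ for
$0<x<p/2$. If $j$ is even, use the transforms of these vectors instead,
with $h=D\delta_0$. Every member of $G$ is even or odd, and both
parities occur in $G\setminus\{h\}$. The vectors $e\otimes g$ with
$g\in G$ form a half-basis of $\spn(e,De)\otimes\CC^p$.

By Lemma~\ref{lem:trace}, $\CC^p=V\oplus\spn(w)$, with $V$ split and $w$
a unit eigenvector. Let $\lambda$ be the eigenvalue of $z\otimes w$, and
choose $h'\in G\setminus\{h\}$ with $D^2h'=\lambda^2h'$. The vectors
\[z^\pm=\bigl(e\otimes h'\pm\lambda^{-1}D(e\otimes h')\bigr)/\sqrt2\]
have eigenvalues $\pm\lambda$. Set
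\[e_j=e\otimes h,\qquad z_j=z^+.\]
Property (i) holds because $e\otimes h$ and $e\otimes h'$ are different
members of a half-basis. The choice of $h$ gives the bounds on $e_j$ in
(ii). The vector $e\otimes h'$ obeys the same two bounds with an extra
factor of two, so $|\supp z^\pm|\le6s_j+2t_j\le8\mu_j$.

The orthogonal complement $V_j$ of $A_j$ in $A_{j-1}\otimes\CC^p$ is the
orthogonal sum of three split subspaces:
\begin{itemize}
\item the one with half-basis $\{e\otimes g:g\ne h,h'\}$, of width
$3\mu_{j-1}p$;
\item $z\otimes V$, of width $8\mu_{j-1}p$;
\item $\spn(z\otimes w,z^-)$, of width
$8\mu_{j-1}p+8\mu_j\le16\mu_{j-1}p$.
\end{itemize}
This proves (iii) and completes the induction.

Iterating (iii) gives an orthogonal decomposition
\[\CC^r=A_k\oplus\bigoplus_{j=1}^kV_j\otimes\CC^{r/a_j}.\]
By Lemma~\ref{lem:split}(b) and Equation~\ref{eq:balance}, the $j$-th
summand is split. Its width is $16\sqrt{r\,p_{j-1}p_jp_k}$ if $j<k$, and
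$16\sqrt{r\,p_{k-1}p_k}$ if $j=k$. Both numbers are at most
$16\sqrt{rQ(r)}$, and we apply Lemma~\ref{lem:split}(a). Finally, $A_k$
has the orthonormal eigenbasis $z_k,(e_k\pm De_k)/\sqrt2$, with supports
of size at most $8\mu_k\le8\sqrt{rQ(r)}$.\eop

Square factors are handled by the block decomposition of Erseghe and
Cariolaro~\cite{erseghe}. We prove the form that we need.

\begin{lemma}\label{lem:square}
For all positive integers $r,m$ we have $\sigma(rm^2)\le4rm$. If $m$ is
odd, then also $\sigma(rm^2)\le m\max(\sigma(r),4\eta(r))$.
\end{lemma}

\proof Let $n=rm^2$. For $a,b$ modulo $m$, let $H(a,b)$ consist of the
$v\in\CC^n$ with $\supp v\subseteq a+m\ZZ$ and
$\supp Dv\subseteq b+m\ZZ$. These $m^2$ spaces are mutually orthogonal,
and $DH(a,b)=H(b,-a)$. The unitary map
$(v_j)\mapsto(\zeta^{-bj}v_{j-a})$ preserves widths and carries $H(0,0)$
onto $H(a,b)$.

Define an isometry $\iota:\CC^r\to\CC^n$ by
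$(\iota v)_{mj}=v_{j\bmod r}/\sqrt m$, with all other coordinates zero.
Summing a geometric series gives $D\iota=\iota D'$, where $D'$ is the
Fourier matrix of order $r$ with root $\zeta^{m^2}$. So $\iota$ maps into
$H(0,0)$ and multiplies widths by $m$. By counting dimensions, its image
is all of $H(0,0)$, and the spaces $H(a,b)$ fill $\CC^n$.

The sum of the $H(a,b)$ over an orbit of $(a,b)\mapsto(b,-a)$ is
invariant under $D$ and lives on at most $4rm$ coordinates. Diagonalizing
$D$ on each such sum proves the first claim. If $m$ is odd, every orbit
except $\{(0,0)\}$ has four elements. In one space from each of these
orbits, choose an orthonormal basis of vectors of width $m\eta(r)$, and
apply Equation~\ref{eq:four} to its members. On $H(0,0)$, use the image
of an eigenbasis of $D'$.\eop

\begin{theorem}\label{thm:three}
For every $N$, the DFT has an orthonormal eigenbasis in which every
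vector has at most $400\sqrt{NQ(N)}$ non-zero coordinates.
\end{theorem}

\proof Write $N=2^\nu n$ with $n$ odd. Lemmas~\ref{lem:squarefree}
and~\ref{lem:square} give $\sigma(n)\le64\sqrt{nQ(n)}$ and
$\sigma(2^\nu)\le4\sqrt{2^{\nu+1}}$. Take the tensor product of the two
bases, and note that $Q(n)\le Q(N)$ and $256\sqrt2<400$.\eop

\begin{corollary}
For each $\epsilon>0$, the set of $N$ for which the DFT has an orthonormal
eigenbasis with supports of size at most $400N^{1/2+\epsilon}$ has
positive lower density.
\end{corollary}

\proof The set contains every $N$ whose prime factors are all at most
$N^{2\epsilon/3}$. Such integers have positive density, by a theorem of
Dickman~\cite{dickman}.\eop

\section{Local Matrices} \label{sec:matrices}

We turn to the construction that needs no divisors. From here on, $D$ is
the standard DFT, and $C,c$ denote positive constants that may change
from line to line but never depend on $N$.

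Let $\Lambda$ be a finite or countable set with a pseudometric $\rho$,
in which every ball of radius $T\ge1$ has at most $CT^2$ elements. Call
a matrix indexed by $\Lambda$ \emph{local} if
\[|A_{jk}|\le Ce^{-c\rho(j,k)}.\]
For small $\kappa>0$, a local matrix satisfies
\[\|A\|_\kappa:=\sup_j\sum_k|A_{jk}|e^{\kappa\rho(j,k)}\le C.\]
This norm is submultiplicative, so products of local matrices are local.
We will also use Schur's test: the operator norm of a matrix is at most
the supremum of its absolute row and column sums.

In the next two lemmas, the constants in the conclusion depend only on
those in the hypotheses. The first is standard (see
Jaffard~\cite{jaffard}). The second is a form of the estimate behind the
one-dimensional Wannier functions of Kivelson~\cite{kivelson} and of
Nenciu and Nenciu~\cite{nenciu}.

\begin{lemma}\label{lem:root}
If $A$ is local and Hermitian, with spectrum in $[1/4,9/4]$, then
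$A^{-1/2}$ is local.
\end{lemma}

\proof Put $B=I-A/3$. By the binomial series, $A^{-1/2}$ is a power
series in $B$ with coefficients in $[0,1]$. The entry $|(B^n)_{jk}|$ is
at most $(11/12)^n$, and also at most
$\|B\|_\kappa^ne^{-\kappa\rho(j,k)}$. For $0<\theta<1$ it is therefore
at most
\[\left((11/12)^{1-\theta}\|B\|_\kappa^\theta\right)^ne^{-\theta\kappa\rho(j,k)}.\]
If $\theta$ is small enough, we can sum this over $n$.\eop

\begin{lemma}\label{lem:wannier}
Let $B$ be local, and let $x_j$ be real numbers with
$|x_j-x_k|\le2\rho(j,k)$. Suppose that $\mu\in\RR$ and that a unit vector
$v\in\ell^2(\Lambda)$ satisfies $x_jv_j+(Bv)_j=\mu v_j$ for all $j$. Then
$|v_j|\le Ce^{-c|x_j-\mu|}$.
\end{lemma}

\proof Fix $\kappa>0$ with $\|B\|_{2\kappa}\le C$. For $T>0$ let
$W_j=\exp(\kappa\min(|x_j-\mu|,T))$. The quantity $W_j|v_j|$ attains its
maximum $S>0$ at some index $j$. At that index,
\[|x_j-\mu|\,S\le\sum_k|B_{jk}|W_j|v_k|\le\|B\|_{2\kappa}\,S.\]
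Hence $|x_j-\mu|\le C$, and so $S\le W_j\le e^{\kappa C}$. Now let
$T\to\infty$.\eop

\section{Wave Packets} \label{sec:packets}

Our substitute for the delta trains is a basis of real wave packets, in
the spirit of the Wilson bases of Daubechies, Jaffard and
Journ\'e~\cite{djj}. Since we need one for every $N$, we start from the
local cosine bases of Malvar~\cite{malvar} and of Coifman and
Meyer~\cite{coifman}, which allow blocks of unequal length.

We now write vectors as functions on $\ZZ/N\ZZ$. For real $x$, put
\[|x|_N=\dist(x,N\ZZ)/\sqrt N.\]
Note that $\bigl||x|_N-|b|_N\bigr|=\min(|x-b|_N,|x+b|_N)$. By the
triangle inequality,
\begin{equation}\label{eq:overlap}
N^{-1/2}\sum_{x\bmod N}e^{-c|x-a|_N}e^{-c|x-a'|_N}\le Ce^{-c|a-a'|_N/2}.
\end{equation}

\begin{lemma}\label{lem:packets}
For every $N$ there are a real orthonormal basis $(\psi_j)_{j\in\Lambda}$
of $\CC^N$ and points $(a_j,b_j)\in(\RR/N\ZZ)\times[0,N/2]$ such that
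\begin{equation}\label{eq:packet}
\begin{aligned}
|\psi_j(x)|&\le CN^{-1/4}e^{-c|x-a_j|_N},\\
|D\psi_j(x)|&\le CN^{-1/4}\left(e^{-c|x-b_j|_N}+e^{-c|x+b_j|_N}\right).
\end{aligned}
\end{equation}
Each square of side $\sqrt N$ contains $(a_j,b_j)$ for at most $C$ indices $j$.
\end{lemma}

\proof Write $N=\ell_0+\cdots+\ell_{q-1}$, with integers
$\sqrt N\le\ell_n\le3\sqrt N$. (Use blocks of length
$\lceil\sqrt N\rceil$, and add the remainder to the last one.) Extend the
$\ell_n$ periodically, and set $t_0=1/2$ and $t_{n+1}=t_n+\ell_n$ for all
$n\in\ZZ$. The cosines
\[c_{n,k}(x)=\sqrt{2/\ell_n}\,\cos\frac{\pi(k+1/2)(x-t_n)}{\ell_n},
\qquad0\le k<\ell_n,\]
form an orthonormal basis on the integers between $t_n$ and $t_{n+1}$;
this is the type IV cosine transform. They are even about $t_n$ and odd
about $t_{n+1}$.

Let $h=\sqrt N/2$. Let $g(y)=\sin(\frac\pi4(1+y/h))$ for $|y|\le h$, with
$g=0$ to the left of this interval and $g=1$ to the right. Then
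$g(y)^2+g(-y)^2=1$. Define the windows
\[w_n(x)=g(x-t_n)g(t_{n+1}-x).\]
The $N$-periodizations of the functions $w_nc_{n,k}$, for $0\le n<q$,
form an orthonormal basis of $\CC^N$. Indeed, by the symmetries of the
cosines, their inner products with a vector $v$ are computed in two
orthogonal steps. First, for each $n$ and each half-integer $0<y<h$,
multiply the pair $(v(t_n+y),v(t_n-y))$ by the rotation
\[\begin{pmatrix}g(y)&g(-y)\\-g(-y)&g(y)\end{pmatrix}.\]
These pairs are disjoint. Second, take the cosine transform of each block.

To obtain decay in frequency, we smooth the windows. For $0<\tau<1$, let
$\tilde w_n$ be the convolution of $w_n$ with
$(\tau\sqrt N)^{-1}\exp(-\pi x^2/(\tau^2N))$. Then for all real $x$,
\begin{equation}\label{eq:window}
|\tilde w_n(x)-w_n(x)|\le C\tau e^{-|x-t_n|/\sqrt N},
\end{equation}
with $C$ independent of $\tau$. For $|x-t_n|\le8\sqrt N$, this holds
because $w_n$ has Lipschitz constant $C/\sqrt N$. Farther out, $w_n$
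vanishes and $\tilde w_n(x)\le\exp(-\pi(x-t_n)^2/(4\tau^2N))$. For
$j=(n,k)$ with $0\le n<q$, let $\tilde\psi_j$ be the periodization of
$\tilde w_nc_{n,k}$, and put
\[a_j=t_n,\qquad b_j=N(k+1/2)/(2\ell_n).\]
For fixed $n$ the $b_j$ are at least $\sqrt N/6$ apart, which gives the
claim about squares.

We check that smoothing is a small perturbation. Take coefficients
$y_{n,k}$, extended periodically in $n$, and let
$f_n=\sum_ky_{n,k}c_{n,k}$. The sum of $|f_n|^2$ over the integers in any
interval of length $\sqrt N$ is at most $2\sum_k|y_{n,k}|^2$. By
Equation~\ref{eq:window} and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{x=0}^{N-1}\Bigl|\sum_{n\in\ZZ}(\tilde w_n-w_n)(x)f_n(x)\Bigr|^2
&\le C\tau^2\sum_{n=0}^{q-1}\sum_{x\in\ZZ}e^{-|x-t_n|/\sqrt N}|f_n(x)|^2\\
&\le C\tau^2\sum_{n=0}^{q-1}\sum_k|y_{n,k}|^2.
\end{align*}
So we can fix an absolute $\tau$ for which the matrix with columns
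$\tilde\psi_j$ is within $1/2$ of an orthogonal matrix in operator norm.
Its Gram matrix $A$ has spectrum in $[1/4,9/4]$.

By Equation~\ref{eq:window}, $\tilde\psi_j$ obeys the first bound in
Equation~\ref{eq:packet}. The Fourier integral of $\tilde w_n$ at
frequency $\xi$ has modulus at most $4\sqrt Ne^{-\pi\tau^2N\xi^2}$, so
Poisson summation gives
\[|D\tilde\psi_j(x)|\le CN^{-1/4}\sum_\pm\sum_{s\in\ZZ}
e^{-\pi\tau^2(x\pm b_j+sN)^2/N}.\]
This implies the second bound.

Now estimate $A_{jk}$ by Equation~\ref{eq:overlap}, once directly and
once after applying $D$ to both vectors. The geometric mean of the two
estimates shows that $A$ is local for the metric
$|a_j-a_k|_N+|b_j-b_k|_N$. By Lemma~\ref{lem:root}, so is $A^{-1/2}$.
The vectors $\psi_k=\sum_j\tilde\psi_j(A^{-1/2})_{jk}$ are real and
orthonormal, and they inherit both bounds with new constants.\eop

\section{A Basis of Localized Eigenvectors} \label{sec:local}

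The packet $\psi_j$ sits at the two points $(a_j,\pm b_j)$ of the
time-frequency plane, and $D$ rotates that plane by a quarter turn. The
triangle $0<a<b<N/2$ and its mirror image in the line $b=0$ make up a
fundamental domain for the rotation. Packets deep inside the triangle
are nearly orthogonal to each other's rotations, so
Equation~\ref{eq:four} turns them into nearly orthonormal eigenvectors.
What they miss is confined to two sides of the triangle. Those sides
form a single path, and along a path we can localize by diagonalizing a
position operator.

\begin{theorem}\label{thm:local}
There are absolute constants $C,c>0$ with the following property. For
every $N$, the DFT has a real orthonormal eigenbasis in which each vector
$u$ satisfies Equation~\ref{eq:main} for all $x$, for some
$a,b\in[0,N/2]$ depending on $u$.
\end{theorem}

\proof Fix $\lambda$ with $\lambda^4=1$. The orthogonal projection onto
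its eigenspace is
\[F=\frac14\sum_{t=0}^3\lambda^{-t}D^t.\]
This matrix is real, because $D^3=\overline D$. We will find a suitable
basis of its range. All operators are written as matrices in the basis
$(\psi_j)$ of Lemma~\ref{lem:packets}.

\emph{Step 1: the transform is local.} Put $\alpha_j=|a_j|_N$ and
$\beta_j=|b_j|_N$. We claim that
\begin{align}
|\ip{\psi_j}{D^{\pm1}\psi_k}|&\le Ce^{-c(|\alpha_j-\beta_k|+|\beta_j-\alpha_k|)},\label{eq:quarter}\\
|\ip{\psi_j}{D^2\psi_k}|&\le Ce^{-c(|a_j+a_k|_N+|\beta_j-\beta_k|)}.\label{eq:half}
\end{align}
Since $\psi_k$ is real, $|D^{-1}\psi_k|=|D\psi_k|$. So in both cases
Equations~\ref{eq:overlap} and~\ref{eq:packet} give decay in the first
term of the exponent. Rewriting the inner products as
$\ip{D^{\mp1}\psi_j}{\psi_k}$ and $\ip{D^{-1}\psi_j}{D\psi_k}$ gives
decay in the second term. Taking geometric means proves the claim.

Let $m_j=\min(\alpha_j,\beta_j)$ and $M_j=\max(\alpha_j,\beta_j)$, and
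give $\Lambda$ the pseudometric
\[\rho(j,k)=|m_j-m_k|+|M_j-M_k|.\]
A unit square contains $(m_j,M_j)$ for at most $C$ indices, so
Section~\ref{sec:matrices} applies. Sorting two pairs of numbers does not
increase their $\ell^1$ distance, and
$|a_j+a_k|_N\ge|\alpha_j-\alpha_k|$. Hence the sums in the exponents of
Equations~\ref{eq:quarter} and~\ref{eq:half} are at least $\rho(j,k)$,
and $F$ is local.

Say that a vector $u$ is \emph{centered} at $(m,M)\in[0,\sqrt N/2]^2$ if
\begin{equation}\label{eq:centered}
|\ip{\psi_j}{u}|\le Ce^{-c(|m_j-m|+|M_j-M|)}\quad\mbox{for all }j.
\end{equation}
Since $\alpha_j$ is one of $m_j,M_j$, we have
\[\dist(|x|_N,\{m,M\})\le|x-a_j|_N+|m_j-m|+|M_j-M|.\]
Expanding $u$ in the $\psi_j$ and using Equation~\ref{eq:packet}, we see
that a centered vector satisfies Equation~\ref{eq:main} with $a=m\sqrt N$
and $b=M\sqrt N$. So it is enough to find a real orthonormal basis of
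the range of $F$ consisting of centered vectors.

\emph{Step 2: the interior.} Define the \emph{depth} of an index by
$d_j=\min(m_j,M_j-m_j)$. For $R\ge1$, let
\[\Lambda_0=\{j:\ a_j\in(0,N/2),\ \alpha_j<\beta_j,\ d_j\ge R\}.\]
This set may be empty. If $j,k\in\Lambda_0$, then
\[|\alpha_j-\beta_k|+|\beta_j-\alpha_k|\ge(\beta_j-\alpha_j)+(\beta_k-\alpha_k)\ge2R.\]
Also $\alpha_j,\alpha_k\in[R,\sqrt N/2-R]$, so $|a_j+a_k|_N\ge2R$. The
vectors $2F\psi_j$ with $j\in\Lambda_0$ have the local Gram matrix
\[\Gamma_{jk}=4F_{jk}=\delta_{jk}+\sum_{t=1}^3\lambda^{-t}(D^t)_{jk}.\]
By Equations~\ref{eq:quarter} and~\ref{eq:half}, the last sum has
modulus at most $Ce^{-cR}e^{-c\rho(j,k)}$, with $C,c$ independent of $R$.
By Schur's test we can fix an absolute $R$ for which
$\|\Gamma-I\|\le1/2$. The vectors
\[u_k=\sum_{j\in\Lambda_0}2F\psi_j\,(\Gamma^{-1/2})_{jk},\qquad k\in\Lambda_0,\]
are then real orthonormal eigenvectors. By Lemma~\ref{lem:root}, their
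matrix of coefficients is local. In other words, $u_k$ is centered at
$(m_k,M_k)$.

\emph{Step 3: what is left over.} Let
\[P=F-\sum_{k\in\Lambda_0}u_ku_k^*\]
be the projection onto the rest of the eigenspace. It is real and local.
It satisfies $PD=\lambda P$, and $P\psi_j=PF\psi_j=0$ for
$j\in\Lambda_0$. We claim that
\begin{equation}\label{eq:depth}
\|P\psi_k\|\le Ce^{-cd_k}\quad\mbox{for all }k.
\end{equation}
We may assume that $d_k\ge R$ and $k\notin\Lambda_0$. There are two cases.

Suppose that $\alpha_k<\beta_k$. Then $-a_k\in(0,N/2)$. We have
\[\|P\psi_k\|=\|PD^2\psi_k\|\le\sum_{j\notin\Lambda_0}|\ip{\psi_j}{D^2\psi_k}|.\]
Because $d_k\le\alpha_k\le\beta_k-d_k$, every $j$ with
$|a_j+a_k|_N+|\beta_j-\beta_k|\le d_k-R$ belongs to $\Lambda_0$. So
Equation~\ref{eq:half} bounds the sum by $Ce^{-cd_k}$.

Suppose instead that $\alpha_k>\beta_k$. This time we use
\[\|P\psi_k\|=\|PD\psi_k\|\le\sum_j|\ip{\psi_j}{D\psi_k}|\,\|P\psi_j\|.\]
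If $|\alpha_j-\beta_k|+|\beta_j-\alpha_k|\le d_k/2$, then
$\alpha_j<\beta_j$ and $d_j\ge d_k/2$. For these $j$ we already know that
$\|P\psi_j\|\le Ce^{-cd_k}$, and their coefficients have a bounded sum.
By Equation~\ref{eq:quarter}, the remaining coefficients sum to at most
$Ce^{-cd_k}$. This proves Equation~\ref{eq:depth}.

\emph{Step 4: the boundary.} Put $x_j=2m_j-M_j$, so that
$|x_j-x_k|\le2\rho(j,k)$. Checking the cases $x_j\le0$ and $x_j\ge0$
separately gives
\begin{equation}\label{eq:coordinates}
m_j=\max(x_j,0)+d_j,\qquad M_j=|x_j|+2d_j.
\end{equation}
Thus $x_j$ measures position along the path of depth zero. Let $X$ be the
diagonal matrix with entries $x_j$. The commutator $[P,X]$ has entries
$P_{jk}(x_k-x_j)$, so it is local, and so is $B=-[P,[P,X]]$. The real
symmetric matrix
\[X+B=PXP+(I-P)X(I-P)\]
commutes with $P$. Choose a real orthonormal basis of the range of $P$
consisting of its eigenvectors. Together with the $u_k$, these vectors
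form an orthonormal basis of the range of $F$.

Let $v$ be one of the new vectors, with $(X+B)v=\mu v$. Then
$|\mu|=|\ip{v}{Xv}|\le\sqrt N/2$. Lemma~\ref{lem:wannier} and
Equation~\ref{eq:depth} give, respectively,
\[|\ip{\psi_j}{v}|\le Ce^{-c|x_j-\mu|},\qquad
|\ip{\psi_j}{v}|=|\ip{P\psi_j}{v}|\le Ce^{-cd_j}.\]
By Equation~\ref{eq:coordinates}, the $\ell^1$ distance from $(m_j,M_j)$
to $(\max(\mu,0),|\mu|)$ is at most $2|x_j-\mu|+3d_j$. The geometric mean
of the two bounds therefore shows that $v$ is centered at
$(\max(\mu,0),|\mu|)$.\eop

As far as the dependence on $N$ is concerned, no single eigenvector can
be more concentrated than the members of this basis. The lower bound
below is the argument of Donoho and Stark~\cite{donoho}.

\begin{corollary}
Let $u$ belong to the basis of Theorem~\ref{thm:local}, and let
$0<\epsilon\le1/2$. Then $\|u\|_1\le CN^{1/4}$, and $u$ is within
Euclidean distance $\epsilon$ of a vector with at most
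$C\sqrt N\log(1/\epsilon)$ non-zero coordinates.

Conversely, any unit eigenvector $u$ of $D$ has $\|u\|_1\ge N^{1/4}$, and
any vector within distance $\epsilon$ of it has at least
$(1-2\epsilon)\sqrt N$ non-zero coordinates.
\end{corollary}

\proof Summing Equation~\ref{eq:main} gives the bound on $\|u\|_1$. It
also shows that the coordinates farther than $T\sqrt N$ from
$\{\pm a,\pm b\}$ have Euclidean norm at most $Ce^{-cT}$. Take
$T=C\log(1/\epsilon)$.

For the converse, every vector $v$ satisfies
$|\ip{v}{Dv}|\le\|v\|_1^2/\sqrt N$. Taking $v=u$ gives the first claim.
If a vector supported on $S$ is within $\epsilon$ of $u$, then so is the
restriction $v$ of $u$ to $S$. Hence
$1-2\epsilon\le|\ip{v}{Dv}|\le|S|/\sqrt N$.\eop

We have not determined the best dependence on $\epsilon$.

\section{The Real Line} \label{sec:line}

The usual eigenbasis for the Fourier transform
$\hat f(\xi)=\int f(x)e^{-2\pi ix\xi}dx$ consists of the Hermite
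functions, the $n$-th of which spreads over an interval of length about
$\sqrt n$. Our argument shows that this spreading can be avoided.

\begin{theorem}\label{thm:line}
There are constants $C,c>0$ and a real orthonormal basis of $L^2(\RR)$
consisting of eigenfunctions of the Fourier transform, each of which
satisfies
\[|u(x)|\le Ce^{-c\dist(x,\{\pm a,\pm b\})}\]
for some $a,b\ge0$ depending on $u$. In particular, the basis is bounded
in $L^1(\RR)$.
\end{theorem}

\proof Daubechies, Jaffard and Journ\'e~\cite{djj} found a real function
$g$, with $g$ and $\hat g$ both decaying exponentially, for which the
following functions form an orthonormal basis of $L^2(\RR)$:
\[g(x-n),\qquad\sqrt2\,g(x-n/2)\cos(2\pi kx),\qquad\sqrt2\,g(x-n/2)\sin(2\pi kx).\]
Here $n\in\ZZ$ and $k\ge1$, and the cosine or the sine is used according
as $k+n$ is even or odd. This basis replaces Lemma~\ref{lem:packets},
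with centers $(n,0)$ and $(n/2,k)$. Steps 1--3 above now apply with
$|x|$ in place of $|x|_N$, with $(0,\infty)$ in place of $(0,N/2)$, and
with the scale factors dropped.

In Step 4 we must check that the eigenvectors exist. Since $[P,X]$ and
$B$ are bounded, $P$ preserves the domain of $X$, and $X+B$ is
self-adjoint on that domain and commutes with $P$. By
Equation~\ref{eq:coordinates}, a unit square contains $(x_j,d_j)$ for at
most $C$ indices. So Equation~\ref{eq:depth} gives
\[\sum_j\frac{\|P\psi_j\|^2}{1+x_j^2}<\infty,\]
which says that $P(X+i)^{-1}$ is Hilbert--Schmidt. Hence
\[P(X+B+i)^{-1}=P(X+i)^{-1}\left(I-B(X+B+i)^{-1}\right)\]
is compact, and the range of $P$ has an orthonormal basis of
eigenvectors of $X+B$. They can be chosen real, and the estimates in
Step 4 apply to them unchanged.\eop

\section{A Short Note on Changing Basis}

We count arithmetic operations, and we assume that all tables depending
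only on $N$ and the accuracy have been computed in advance.

For the basis of Theorem~\ref{thm:two}, we apply a $2\times2$ unitary
matrix along the factor $\CC^2$, take inner products with the trains and
their transforms, and combine the results in groups of at most four.
Bradley~\cite{bradley} computes inner products with trains by short
FFTs, so the total cost is $O(N\log N)$.

For the basis of Theorem~\ref{thm:local}, we can find all the
coefficients of a vector $v$, with Euclidean error at most
$\epsilon\|v\|$, in
\[O\left(N\log N+N\log^2(1/\epsilon)\right)\]
operations, for $0<\epsilon\le1/2$. Take $T=C\log(1/\epsilon)$ and
proceed in three stages.

First we compute the inner products with the $\tilde\psi_j$. We cut off
each window $\tilde w_n$ at distance $T\sqrt N$ from $t_n$. The
discarded Gaussian tail is at most $Ce^{-T}e^{-|x-t_n|/\sqrt N}$, so the
perturbation estimate in Lemma~\ref{lem:packets} bounds the error by
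$Ce^{-T}\|v\|$. We multiply $v$ by each window, fold the product onto one
block using the symmetries of the cosines, and apply a fast cosine
transform. This takes $O(NT+N\log N)$ operations.

Second, we multiply by $A^{-1/2}$ to obtain the inner products with the
$\psi_j$. Third, we multiply by the matrix with entries
$\ip{\psi_j}{u}$, where $u$ runs over the eigenbasis. In both matrices we
keep only the entries whose indices have centers within distance $T$ of
each other, which leaves $O(NT^2)$ entries.

To bound the last two errors, note that a unit square contains the
centers of at most $C$ basis vectors $u$. Indeed, by
Equation~\ref{eq:centered}, each such $u$ has at least half of its squared
norm on one fixed set of at most $C$ packets, and we can apply Bessel's
inequality. Schur's test now shows that both truncations have error at
most $Ce^{-cT}$ in operator norm. All three stages have bounded norm, so
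the total error is at most $\epsilon\|v\|$.

\end{document}
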